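# How much can a rare signal cost? Sharp worst-case rates for jump signals under relative performance concerns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean field investment game of Bank and Sedrakjan, let a share $p$ of the investors have their jump signals altered at rate at most $\varepsilon$. We determine what this can cost the other investors in signal-driven equilibrium, in the worst case over all finite signal structures. We consider one stock, positions in $[0,1]$, and a common risk aversion $\alpha$ and concern parameter $\theta$ with $0<\theta|\alpha-1|<\alpha$. Suppose prices jump by factors in $[1/\Lambda,\Lambda]$, with a density bounded away from zero there. Then the cost has exact order $p\varepsilon$ if $\theta|\alpha-1|\Lambda^\alpha<\alpha$, and exact order $p\varepsilon^\chi$, with an explicit $\chi<1$, if $\theta|\alpha-1|\Lambda^\alpha>\alpha$. For log-normal jumps it is $p\varepsilon^{1/(1+\alpha)+o(1)}$, however small $\theta$ is. Finally, let two types in the log-normal market have risk aversions $1<\alpha^{\mathtt A}<\alpha^{\mathtt B}$ and possibly different signals. Then an arbitrarily rare extra signal for type $\mathtt B$ can cost type $\mathtt A$ a fixed amount.

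**Mathematical Subject Classification (2020).** 91G10, 91A16, 91A27

**Keywords.** Jump signals, relative performance concern, mean field game, contagion, sharp stability exponent

## 1 Introduction

An investor who is judged against her peers is exposed to their information as well as to the market. One would expect this exposure to be small if few peers have an advantage, or if their advantage seldom arises.

Bank and Sedrakjan [BS25] introduced a game in which this expectation can be tested. Investors receive private signals just before price jumps, and they compare their terminal wealth with the population's geometric average. The authors prove that signal-driven equilibria exist. Their experiments with Gaussian signals suggest that better-informed peers are harmful, that the harm is slight when these peers are few, and that precise signals are no threat unless they are also frequent.

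We determine how far these conclusions extend to arbitrary finite signal structures. As in those experiments, we start from a homogeneous population trading one stock with positions in $[0,1]$. We then change the signals of a share $p$ of the investors at rate at most $\varepsilon$. Let $\mathcal L(p,\varepsilon)$ be the largest loss in certainty equivalent growth rate that this can inflict on the others.

Write $\beta=\theta(\alpha-1)/\alpha$ and assume $0<|\beta|<1$. This holds for every concern parameter $\theta\in(0,1]$ if the risk aversion $\alpha\ne1$ exceeds $1/2$. Let prices jump by factors in $[1/\Lambda,\Lambda]$, with a density bounded away from zero there, and let $|\beta|\Lambda^\alpha\neq1$. Theorem 4.3 shows that
$$
\mathcal L(p,\varepsilon)\asymp p\,\varepsilon^{\chi},\qquad
\frac1\chi=1+\sup_{y>1}\frac{\log(|\beta|\Lambda^\alpha)-2\log\frac{y-\beta}{y-1}}{\log(\Lambda y^2/|\beta|)} .
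$$
So the share of informed peers always enters linearly, but the frequency of their advantage does so only below a threshold. We have $\chi=1$ for $|\beta|\Lambda^\alpha<1$ and $\chi<1$ for $|\beta|\Lambda^\alpha>1$. With $\alpha=4$ and $\theta=1$, jumps of up to $8\%$ are enough to cross the threshold. For the log-normal jumps used in [BS25], the exponent is $1/(1+\alpha)+o(1)$, independently of $\theta$.

The assumption of common preferences cannot be dropped. Theorem 4.4 treats the log-normal market with risk aversions $1<\alpha^{\mathtt A}<\alpha^{\mathtt B}$ and type-specific signals. There the worst-case loss does not even tend to zero with $\varepsilon$.

The fractional exponent comes from a wealth effect. An investor on the wrong side of a jump has a marginal utility up to $\Lambda^\alpha$ times that of an investor on the right side. The recipients of a rare signal can therefore move the recipients of a much more frequent one. We build a chain of such signals along which the change in position shrinks more slowly than the frequency grows. A pointwise inequality shows that no signal structure does worse than the best such chain, up to a constant factor.

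**Related literature.** The model of [BS25] combines the jump signals of [BK22] with the preferences of [LZ19]. Other portfolio games with jumps are studied in [BWY21, BH24, JLWZ26], and games with partial information in [SZ26]. We are not aware of earlier bounds on the cost of rare signals in these games.

The idea that a rare event can spread along overlapping signals is due to Rubinstein [Rub89] and Morris, Rob and Shin [MRS95]. Its ex ante impact is the subject of Kajii and Morris [KM97]. Both of our chains build on this idea. Here, however, payoffs are never perturbed, and the market and the utility functions are fixed in advance.

In the other direction, Weinstein and Yildiz [WY07] bound the impact of higher-order beliefs under a contraction condition. Su and Xu [SX25] give a condition under which best responses contract in every Lebesgue norm, and they study stability under changes of the prior. That is the analogue of our linear regime. Our main concern is the regime in which no uniform $L^1$ contraction is possible. We treat equilibria as solutions of variational inequalities, following Ui [Ui16]. Lemma 3.3 plays a role similar to the numerical range condition of Miyashita and Ui [MU24] for linear best responses. Testing an inequality with powers of the unknown is a standard device from elliptic regularity theory.

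Section 2 sets up the game. Section 3 proves the upper bounds and Section 4 constructs the examples. Section 5 discusses the economic consequences.

## 2 The Mean Field Game

Subsection 2.1 recalls the single-stock case of [BS25, Section 3]. Subsection 2.2 gives the equilibrium conditions, and Subsection 2.3 defines the quantity to be estimated.

### 2.1 Market, Signals and Preferences

**Market model.** The bank account pays no interest, and the stock follows
$$
\frac{dS_t}{S_{t-}}=\kappa\,dt+\sigma\,dW_t+\int_E\eta(e)\,N(dt,de),\qquad t\in[0,T].
$$
Here $\sigma>0$, and $N$ is a Poisson random measure with intensity $dt\otimes\nu$, where $\nu$ is a finite measure on the space $E$ of common marks. The jump sizes satisfy $\eta>-1$ and $\eta\neq0$. Throughout, we assume that
$$
\Gamma:=\max\{1+\eta,(1+\eta)^{-1}\}\in L^k(\nu)\quad\text{for all }k<\infty .
$$
For $\Lambda>1$ we use two further conditions where indicated:

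- $(\mathrm B_\Lambda)$: $\Gamma\le\Lambda$.
- $(\mathrm D_\Lambda)$: $\nu\circ\eta^{-1}$ has a Lebesgue density that is bounded away from zero on $J_\Lambda:=[1/\Lambda-1,\Lambda-1]$.

Log-normal jumps satisfy the moment assumption and $(\mathrm D_\Lambda)$ for every $\Lambda$.

**Jump signals.** A *kernel* is a finite family $P=(P_z)$ of nonnegative measurable functions on $E$ with sum $1$. At a mark $e$, each investor with kernel $P$ independently receives the signal $z$ with probability $P_z(e)$. The value $z=0$ means no signal and also applies between jumps. Kernels are exactly the conditional laws of the finite-valued signal maps in [BS25].

**Investors.** There are two types $\mathtt t\in\{\mathtt A,\mathtt B\}$, with kernels $P^{\mathtt t}$ and shares $p^{\mathtt A}=1-p$ and $p^{\mathtt B}=p\in(0,1)$. Each investor starts with wealth $1$. She predictably chooses the fraction of wealth in $[0,1]$ that she will hold in the stock upon each signal. She maximizes
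$$
\mathbb E\big[(X_T\bar X_T^{-\theta})^{1-\alpha}\big]/(1-\alpha),
$$
where $\bar X$ is the population's geometric average wealth. The parameters $\alpha\in(0,\infty)\setminus\{1\}$ and $\theta\in(0,1]$ may depend on her type. We put
$$
\gamma:=\theta(\alpha-1),\qquad\beta:=\gamma/\alpha .
$$

### 2.2 Best Responses and Equilibria

To treat the diffusion together with the jumps, adjoin a mark $o$ with $\eta(o)=0$ and $P_0(o)=1$ for every kernel. Set
$$
\mu:=\eta^2\nu+\sigma^2\delta_o .
$$
For a family $u$ indexed by pairs $x=(\mathtt t,z)$, let $\langle u\rangle:=\sum_{\mathtt t,z}p^{\mathtt t}P^{\mathtt t}_z\,u_{(\mathtt t,z)}$ be its population average. This is a function of the mark.

A signal-driven profile $\pi=(\pi_x)$ with entries in $[0,1]$ has jump returns $R_x=1+\pi_x\eta$. The average wealth then jumps by the factor $M=\exp\langle\log R\rangle$. The *environment* $m=m[\pi]$ is defined by $m=\eta^{-1}\log M$ on $E$ and $m(o)=\langle\pi\rangle(o)$.

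Against $\pi$, an investor with kernel $P$ and positions $\varphi=(\varphi_z)$ has the certainty equivalent growth rate
$$
\begin{aligned}
G(\varphi)={}&\kappa\varphi_0-\tfrac12\alpha\sigma^2\varphi_0^2+\gamma\sigma^2\varphi_0m(o)-\tfrac12\theta\gamma\sigma^2m(o)^2-\theta\big\langle\kappa\pi-\tfrac12\sigma^2\pi^2\big\rangle(o)\\
&+\sum_z\int P_z\,\frac{(1+\varphi_z\eta)^{1-\alpha}M^\gamma-1}{1-\alpha}\,d\nu .
\end{aligned}\tag{2.1}
$$
Indeed, for any admissible strategy $\phi$, Itô's formula writes $(X_t\bar X_t^{-\theta})^{1-\alpha}$ as $\exp\big((1-\alpha)\int_0^tG(\phi_s)ds\big)$ times a positive stochastic exponential. The latter is a martingale, since its Brownian integrand is bounded and its jump integrand is bounded by a power of $\Gamma$.

Hence the maximal expected utility is $e^{(1-\alpha)TV}/(1-\alpha)$, where $V:=\max G$. It is attained by a signal-driven strategy, as in [BS25, Lemma 3.9]. We call $V$ the investor's *value*.

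The partial derivative of $G$ in $\varphi_z$ is the *marginal*
$$
F^P_z(\varphi_z,m)=1_{\{z=0\}}\big(\kappa-\alpha\sigma^2\varphi_z+\gamma\sigma^2m(o)\big)+\int P_z\,\eta(1+\varphi_z\eta)^{-\alpha}e^{\gamma\eta m}d\nu .
$$
Along a path $(\varphi^s,m^s)$ of positions and environments, with $R=1+\varphi^s\eta$,
$$
\frac{d}{ds}F^P_z(\varphi^s,m^s)=-\alpha\int P_z\,e^{\gamma\eta m^s}R^{-\alpha}\Big(\frac{\dot\varphi^s}{R}-\beta\dot m^s\Big)d\mu .\tag{2.2}
$$
We ignore signals with $\int P_z\,d\mu=0$, which never occur. For every other signal, the best response $\varphi_z$ is unique and is characterized by
$$
(\varphi'-\varphi_z)F_z^P(\varphi_z,m)\le0\quad\text{for all }\varphi'\in[0,1].\tag{2.3}
$$
By an *equilibrium* we always mean a signal-driven profile that is its own best response. One exists by Brouwer's theorem, as in [BS25, Theorem 3.11].

### 2.3 The Cost of a Change in Signals

The following assumption is in force from here on, except in Subsection 4.3.

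**Assumption 2.1.** Both types have the same $\alpha$ and $\theta$, and $|\beta|<1$.

Equilibria are then unique, by Lemma 3.1 below. In the *reference game* both types have the kernel $P$. In the *alternative game* type $\mathtt B$ has the kernel $Q$ instead. Let $V^{\rm ref}$ and $V^{\rm alt}$ be the equilibrium values of type $\mathtt A$. The certainty equivalent studied in [BS25, Section 4.2] is $\exp(T(V^{\rm alt}-V^{\rm ref}))$.

The least rate at which two signal processes with kernels $P$ and $Q$ can disagree is
$$
\|P-Q\|:=\tfrac12\sum_z\int|P_z-Q_z|\,d\nu .
$$
For $\varepsilon\in(0,1]$ we define
$$
\mathcal L(p,\varepsilon):=\sup\{V^{\rm ref}-V^{\rm alt}:\ P,Q\text{ kernels},\ \|P-Q\|\le\varepsilon\}.
$$
We say that $Q$ adds an *alert* to $P$ if it splits one signal $*$ into $*$ and a new signal, and changes nothing else. Then $Q$ is more informative than $P$, and $\|P-Q\|$ is the rate of the new signal.

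To define the exponent, put for $y>1$
$$
a(y):=\beta\Lambda^\alpha\Big(\frac{y-1}{y-\beta}\Big)^2,\qquad g(y):=\frac{\Lambda y^2}{\beta},
$$
and let
$$
\rho:=\sup_{y>1}\frac{\log|a(y)|}{\log|g(y)|},\qquad\chi:=\frac1{1+\rho}.\tag{2.4}
$$
We have $|a|<|\beta|\Lambda^\alpha$ and $|g|>\Lambda$. The quotient tends to $-\infty$ as $y\downarrow1$ and to $0$ as $y\to\infty$. So $\rho=0$ if $|\beta|\Lambda^\alpha\le1$. Otherwise the supremum is attained and $0<\rho<\alpha$. Moreover, $\rho\to0$ as $|\beta|\Lambda^\alpha\downarrow1$, and $\rho\to\alpha$ as $\Lambda\to\infty$.

Constants $c,C>0$ may depend on the market, the preferences and $\Lambda$. Outside Subsection 4.3, they never depend on $p$, $\varepsilon$, the kernels or the number of signals.

## 3 Upper Bounds for Arbitrary Signals

Subsection 3.1 separates the direct effect of new signals from the equilibrium feedback. Subsection 3.2 bounds the feedback.

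### 3.1 Direct Effect and Equilibrium Feedback

Fix the kernels of both types, and let $\pi^1$ be an equilibrium. Let $m^0$ be an environment, possibly generated under other kernels, and let $\pi^0$ be the profile of best responses to $m^0$. Put
$$
\delta:=\pi^1-\pi^0,\qquad b:=m[\pi^0]-m^0 .
$$
For $s\in[0,1]$, put
$$
\pi^s:=\pi^0+s\delta,\quad m^s:=m[\pi^s]-(1-s)b,\quad R:=1+\pi^s\eta,\quad f:=\delta/R .
$$
Let $\Pi(ds,de):=e^{\gamma\eta m^s}ds\,\mu(de)$. Its density lies between $\Gamma^{-2|\gamma|}$ and $\Gamma^{2|\gamma|}$.

**Lemma 3.1.** *For every odd function $\psi$ that is nonnegative on $[0,\infty)$,*
$$
\int\big\langle\psi(\delta)R^{-\alpha}(f-\beta\langle f\rangle)\big\rangle\,d\Pi\le\int\big\langle|\psi(\delta)|R^{-\alpha}\big\rangle\,|b|\,d\Pi .\tag{3.1}
$$
*Consequently,*
$$
\int\langle|f|^{1+\alpha}\rangle\,d\Pi\le(1-|\beta|)^{-1-\alpha}\int|b|^{1+\alpha}d\Pi,\tag{3.2}
$$
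*and the equilibrium is unique.*

*Proof.* Let $F_x$ be the marginal belonging to $x=(\mathtt t,z)$. By (2.3),
$$
\psi(\delta_x)\big(F_x(\pi^1_x,m^1)-F_x(\pi^0_x,m^0)\big)\ge0 .
$$
Insert (2.2) with $\dot m^s=\langle f\rangle+b$, multiply by $p^{\mathtt t}$ and sum over $x$. This gives (3.1).

For $\psi(v)=\operatorname{sgn}(v)|v|^\alpha$ we have $\psi(\delta)R^{-\alpha}=\psi(f)$. The left integrand is then at least
$$
\langle|f|^{1+\alpha}\rangle-|\beta|\langle|f|^\alpha\rangle\langle|f|\rangle\ge(1-|\beta|)\langle|f|^{1+\alpha}\rangle .
$$
Hölder's inequality on the right yields (3.2). If $\pi^0$ is a second equilibrium, take $m^0=m[\pi^0]$. Then $b=0$, and so $\delta=0$. ∎

We apply this lemma to the alternative game, with $m^0$ the environment of the reference equilibrium. In that equilibrium both types hold the same positions $\pi^{\rm ref}_z$, so $\pi^0_{(\mathtt A,z)}=\pi^{\rm ref}_z$. Put
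$$
d_z:=\pi^0_{(\mathtt B,z)}-\pi_z^{\rm ref},\qquad H:=\sum_z\big(|P_z-Q_z|+Q_z|d_z|\big)\le3 .
$$

**Lemma 3.2.** *There is $k=k(\alpha,\theta)$ such that, with $\varepsilon_z:=\int\Gamma^k|P_z-Q_z|\,d\nu$ and $\varepsilon':=\sum_z\varepsilon_z$,*
$$
|b|\le p\,\Gamma H,\qquad\int\Gamma^{-k}H\,d\mu\le C\varepsilon',\tag{3.3}
$$
$$
|V^{\rm alt}-V^{\rm ref}|\le C\int\Gamma^k\big(\langle|\delta|\rangle+pH\big)d\mu+Cp\varepsilon' .\tag{3.4}
$$

*Proof.* We take $k$ large enough for the finitely many estimates below.

On $[0,1]$, the function $\varphi\mapsto\eta^{-1}\log(1+\varphi\eta)$ and its derivative take values in $[0,\Gamma]$. This gives the bound on $b$. By (2.2), the function $F^Q_z(\cdot,m^0)$ has slope at most $-\alpha\int Q_z\Gamma^{-k}d\mu$. It differs from $F_z^P(\cdot,m^0)$ by at most $\varepsilon_z$. So (2.3) gives $\alpha|d_z|\int Q_z\Gamma^{-k}d\mu\le\varepsilon_z$. Since $|\eta|\le\Gamma$ and $P=Q$ at $o$, (3.3) follows.

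For (3.4), we single out the population's logarithmic growth rate
$$
\mathcal K:=\sum_{\mathtt t,z}p^{\mathtt t}\mathcal K_z^{P^{\mathtt t}}(\pi_{(\mathtt t,z)}),\qquad
\mathcal K^P_z(\varphi):=1_{\{z=0\}}\big(\kappa\varphi-\tfrac12\sigma^2\varphi^2\big)+\int P_z\log(1+\varphi\eta)\,d\nu .
$$
We use that any fixed product of powers of jump returns and of $M$ differs from $1$ by at most $C\Gamma^{k-1}|\eta|$.

The function $G+\theta\mathcal K$ depends on the population only through $m$. The derivative of its $\nu$-integrand in $m$ is
$$
\theta\eta\sum_zP_z\big(1-(1+\varphi_z\eta)^{1-\alpha}e^{\gamma\eta m}\big)=O(\Gamma^{k-1}\eta^2).
$$
Its derivative in $m(o)$ is $O(\sigma^2)$. So its maximum changes between the two games by at most $C\int\Gamma^{k-1}|m^1-m^0|\,d\mu$. This is within the bound (3.4), because $|m^1-m^0|\le\Gamma(\langle|\delta|\rangle+pH)$.

It remains to bound the change in $\mathcal K$. Fix $x=(\mathtt t,z)$ with $\pi^1_x\ne\pi_z^{\rm ref}$. By (2.3), zero lies between $F_z^{P^{\mathtt t}}(\pi^1_x,m^1)$ and $F^P_z(\pi_z^{\rm ref},m^0)$. For every $\varphi\in[0,1]$, both numbers are within
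$$
C\int P_z^{\mathtt t}\Gamma^kd\mu+1_{\{\mathtt t=\mathtt B\}}\varepsilon_z
$$
of $(\mathcal K_z^{P^{\mathtt t}})'(\varphi)$. This quantity therefore bounds $|(\mathcal K_z^{P^{\mathtt t}})'|$ on $[0,1]$. Hence, for every $x$,
$$
\big|\mathcal K_z^{P^{\mathtt t}}(\pi^1_x)-\mathcal K_z^P(\pi_z^{\rm ref})\big|\le C|\pi^1_x-\pi_z^{\rm ref}|\int P_z^{\mathtt t}\Gamma^kd\mu+2\cdot1_{\{\mathtt t=\mathtt B\}}\varepsilon_z .
$$
Now use $|\pi^1_x-\pi^{\rm ref}_z|\le|\delta_x|+1_{\{\mathtt t=\mathtt B\}}|d_z|$ and sum with the weights $p^{\mathtt t}$. ∎

### 3.2 The Critical Test Function

The lower the power used as $\psi$ in (3.1), the better the resulting exponent. The next lemma allows the power $\rho$, and its correction factor $\omega$ avoids any loss at this endpoint.

**Lemma 3.3.** *Let $\rho>0$ and $\xi>0$. Put $\tau:=\min\{\rho,\alpha-\rho\}$ and*
$$
\omega(v):=\frac{v^\tau}{\xi^\tau+v^\tau},\qquad\psi(v):=\operatorname{sgn}(v)|v|^\rho\omega(|v|).
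$$
*Let $\langle\cdot\rangle$ be any average over finitely many indices $x$. Let $\delta_x\in\mathbb R$, let $R_x\in[r,\Lambda r]$ with $r\in[1/\Lambda,1]$, and put $f=\delta/R$. Then*
$$
\big\langle\psi(\delta)R^{-\alpha}(f-\beta\langle f\rangle)\big\rangle\ge c\,\xi^\rho\big(|\langle f\rangle|-\Lambda\xi\big)^+,
$$
*where $c>0$ depends only on $\alpha,\beta,\Lambda$.*

*Proof.* The case $\langle f\rangle=0$ is clear, so by symmetry assume $\langle f\rangle>0$. Put $u:=f/\langle f\rangle$, $\ell:=R/r\in[1,\Lambda]$ and $v:=r\langle f\rangle$. The left side equals $r^{-\alpha}v^\rho\langle f\rangle\langle Y\rangle$, where
$$
Y:=\operatorname{sgn}(u)|u|^\rho(u-\beta)\,\ell^{\rho-\alpha}\omega(|u|\ell v).
$$
Let
$$
K:=\inf_{y>1}y^\rho\,\frac{y-\beta}{y-1}\ge1,\qquad K':=\Lambda^{\rho-\alpha}K .
$$
The inequalities $|a(y)|\le|g(y)|^\rho$ from (2.4) say that $|\beta|^{1+\rho}\Lambda^{\alpha-\rho}\le K^2$. Equivalently, $|\beta|^{1+\rho}/K\le K'$.

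Since $\omega$ is increasing,
$$
Y^+\ge K'\omega(v)(u-1)^+ .
$$
On the other hand, $Y<0$ only if $u=\beta/y$ for some $y>1$. We have $\omega(\ell v')\le\ell^{\alpha-\rho}\omega(v')$ for all $v'$, so in that case
$$
Y^-\le|\beta|^{1+\rho}y^{-\rho}\,\frac{y-1}{y-\beta}\,(1-u)\,\omega(|\beta|v)\le K'\omega(|\beta|v)(1-u)^+ .
$$
Because $\langle u\rangle=1$, the averages of $(u-1)^+$ and $(1-u)^+$ agree. Therefore
$$
\langle Y\rangle\ge\Big(1-\frac{\omega(|\beta|v)}{\omega(v)}\Big)\langle Y^+\rangle=\frac{(1-|\beta|^\tau)\,\xi^\tau}{\xi^\tau+|\beta|^\tau v^\tau}\,\langle Y^+\rangle\ge0 .
$$
Now suppose $\langle f\rangle\ge\Lambda\xi$, so that $v\ge\xi$. The last fraction is then at least $c(\xi/v)^\tau\ge c(\xi/v)^\rho$. With $u_0:=(1+|\beta|)/2$ we also have $Y^+\ge c(u-u_0)^+$, so $\langle Y^+\rangle\ge c(1-u_0)$. The left side is thus at least $c\,\xi^\rho\langle f\rangle$. ∎

**Proposition 3.4.** *Let $\|P-Q\|\le\varepsilon\le1$.*

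*(i) If $(\mathrm B_\Lambda)$ holds and $|\beta|\Lambda^\alpha\ne1$, then $|V^{\rm alt}-V^{\rm ref}|\le Cp\varepsilon^\chi$.*

*(ii) Without $(\mathrm B_\Lambda)$, we have $|V^{\rm alt}-V^{\rm ref}|\le C_{\chi'}\,p\varepsilon^{\chi'}$ for every $\chi'<1/(1+\alpha)$.*

*Proof.* (i) All powers of $\Gamma$ are bounded. Lemma 3.2 gives $|b|\le Cp$ and $\int|b|\,d\Pi\le Cp\varepsilon$. It also reduces the claim to
$$
\int\langle|f|\rangle\,d\Pi\le Cp\varepsilon^\chi .
$$
At each mark, all returns lie in $[r,\Lambda r]$ with $r=\min\{1,1+\eta\}$. So (3.1) with $\psi=\operatorname{sgn}$ gives
$$
\int r^{-\alpha}\big(\Lambda^{-\alpha}\langle|f|\rangle-|\beta|\,|\langle f\rangle|\big)d\Pi\le Cp\varepsilon .\tag{3.5}
$$
This settles the case $|\beta|\Lambda^\alpha<1$.

If $|\beta|\Lambda^\alpha>1$, take $\psi$ from Lemma 3.3. We have $|f|^\rho\le p^\rho+p^{\rho-1-\alpha}|f|^{1+\alpha}$, and (3.2) gives $\int\langle|f|^{1+\alpha}\rangle d\Pi\le Cp^{1+\alpha}\varepsilon$. So the right side of (3.1) is at most
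$$
C\int\langle|f|^\rho\rangle|b|\,d\Pi\le Cp^{1+\rho}\varepsilon .
$$
Lemma 3.3 now yields
$$
\int|\langle f\rangle|\,d\Pi\le C\big(\xi+\xi^{-\rho}p^{1+\rho}\varepsilon\big).
$$
Choose $\xi=p\varepsilon^\chi$ and insert the result into (3.5).

(ii) Fix $\vartheta\in(0,1)$. For $0\le h\le3$ and every $j$, Hölder's inequality gives $\int\Gamma^jh\le C_{j,\vartheta}\big(\int\Gamma^{-k}h\big)^\vartheta$, under $\nu$ and under $\mu$. Hence $\varepsilon'\le C\varepsilon^\vartheta$, and (3.3) gives $\int\Gamma^jH\,d\mu\le C\varepsilon^{\vartheta^2}$. By Hölder's inequality, (3.2) and (3.3),
$$
\int\Gamma^k\langle|\delta|\rangle d\mu\le C\Big(\int\langle|f|^{1+\alpha}\rangle d\Pi\Big)^{\frac1{1+\alpha}}\le Cp\,\varepsilon^{\vartheta^2/(1+\alpha)} .
$$
Apply (3.4) with $\vartheta$ close to $1$. ∎

## 4 Signal Chains and Lower Bounds

Subsection 4.1 explains how we specify signals within a given market. Subsection 4.2 shows that Proposition 3.4 is sharp. Subsection 4.3 treats unequal risk aversions.

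### 4.1 Building Kernels from Blocks

Assume $(\mathrm D_\Lambda)$. A *block* consists of a compact interval $I\subset J_\Lambda\setminus\{0\}$, a rate $\lambda\ge0$, and a distribution of signals for each type. Its jumps arrive at rate $\lambda$, their sizes are uniform on $I$, and signals are drawn from the given distributions.

A *design* is a finite collection of blocks. At jumps outside all blocks, everyone receives the same default signal, which depends at most on the sign of $\eta$. The design *fits* if $\sum\lambda/|I|$ is at most the infimum of the jump density on $J_\Lambda$. It then defines kernels on the mark space $E\times[0,1]$, where an extra uniform coordinate selects the block. The next lemma removes that coordinate. It does not use Assumption 2.1.

**Lemma 4.1.** *Consider two fitting designs that differ by an alert for type $\mathtt B$, and let $\iota>0$. They can be replaced by kernels on $E$ that are functions of $\eta$ and again differ by an alert, such that:*

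- *every signal in use has positive probability at every mark;*
- *the rate of the alert changes by less than $\iota$;*
- *the values in every new equilibrium are within $\iota$ of those in some equilibrium of the corresponding design.*

*Equal kernels can be replaced by equal kernels.*

*Proof.* Cut $J_\Lambda$ into short cells, with $0$ as a boundary point. The jump law has no atoms, so each cell can be split among the blocks and the default according to their masses in that cell. Then mix the resulting kernels, with a small weight, with constant kernels that charge all signals in use and differ by the same alert.

On each block, the integrand of (2.1) is jointly continuous in $\eta$ and all positions. So, as the cell length and the mixing weight tend to zero, (2.1) converges uniformly in $(\varphi,\pi)$. By compactness, equilibria accumulate only at equilibria of the design, and values converge along convergent subsequences. ∎

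Under $(\mathrm B_\Lambda)$ and $(\mathrm D_\Lambda)$, the resulting games satisfy the standing Assumption 3.1 of [BS25], including absence of arbitrage. The interval $[0,1]$ is then the admissible interval of that paper for $a^{\mathtt t}=1$ and $b^{\mathtt t}=1/\Lambda$.

### 4.2 Sharpness under Common Preferences

**Proposition 4.2.** *Assume $(\mathrm D_\Lambda)$ and $|\beta|\Lambda^\alpha>1$. There are $c,\varepsilon_0>0$ with the following property. For all $p\in(0,1)$ and $\varepsilon\le\varepsilon_0$, there are a kernel $P$ with $O(\log(1/\varepsilon))$ signals and an alert of rate at most $\varepsilon$ such that*
$$
V^{\rm ref}-V^{\rm alt}\ge c\,p\varepsilon^\chi .
$$
*Another such pair gives $V^{\rm alt}-V^{\rm ref}\ge c\,p\varepsilon^\chi$.*

*Proof.* We prescribe both equilibria and then solve for the rates of the blocks. Let $y$ attain the supremum in (2.4), and write $a=a(y)$ and $g=g(y)$. Then $|a|=|g|^\rho>1$ and $ag=|g|^{1+\rho}$. Put
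$$
q:=\frac{y-\beta}{y^2-\beta}\in(0,1).
$$
Let $h>0$ be small and $n$ large. Constants implicit in $O(\cdot)$ and $\asymp$ do not depend on $h,n,j,p$ or the rates.

*Step 1: Positions.* The signals are $0,1,\dots,n$, a signal $*$, and the alert. For $1\le j\le n$, let $\bar\pi_j\in\{0,1\}$ alternate, and set
$$
\delta_j:=\operatorname{sgn}(\beta)\,hp\,g^{j-n},\qquad h_j:=h/j^2,\qquad\iota_j:=h_j+|\delta_j| .
$$
Then $\sum_j\iota_j=O(h)$, and consecutive $\iota_j$ are comparable. Choose $\pi_j$ so that $\pi_j$ and $\pi_j+\delta_j$ both lie in $[0,1]$, within $|\delta_j|$ of $\bar\pi_j$.

Upon signal $j$, both types are to hold $\pi_j$ in the reference game and $\pi_j+\delta_j$ in the alternative game. The position is to be $0$ upon $*$ and $1$ upon the alert.

*Step 2: Blocks.* Let $I_+:=[(\Lambda-1)/2,\Lambda-1]$ and $I_-:=[1/\Lambda-1,(1/\Lambda-1)/2]$. For $1\le j<n$, put $\eta_j:=\Lambda-1$ if $\bar\pi_{j+1}=1$, and $\eta_j:=1/\Lambda-1$ otherwise. The default signal is $0$. The blocks are the same for both types:

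| Block | Jump sizes | Signals |
|---|---|---|
| $L_0$ | $I_+$ | $1$ |
| $L_j$, $1\le j<n$ | the points of $J_\Lambda$ within $h_j$ of $\eta_j$ | $j+1$ with probability $q$, otherwise $j$ |
| $L_n$ | $I_+$ | $n$ or $*$, each with probability $1/2$ |
| $L_j'$, $1\le j\le n$ | $[h_j,2h_j]$ or $[-2h_j,-h_j]$ | $j$ |
| $L_*$ | $I_-$ | $*$ |

In the alternative game, type $\mathtt B$ receives the alert instead of $*$ on $L_n$.

*Step 3: Marginals.* Let $F_j[L]$ be the contribution of the block $L$, per unit rate, to the marginal of signal $j$ at the reference profile. Let $F_j[L]+\delta_jD_j[L]$ be this contribution at the alternative profile. Neither depends on the type, and $F_j[L]=O(1)$.

For $L\ne L_n$, interpolate linearly between the two profiles and write $f_j=\delta_j/R_j$. By (2.2), $\delta_jD_j[L]$ is the average, over the path and the jump sizes of $L$, of
$$
\alpha P_j\,\eta^2M^\gamma R_j^{-\alpha}(\beta\langle f\rangle-f_j).
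$$
Consider $L_j$ with $1\le j<n$, and put $r_j:=\min\{1,1+\eta_j\}$ and $M_j:=\Lambda^qr_j$. Up to factors $1+O(\iota_j)$, we have on this block
$$
\eta=\eta_j,\quad R_j=r_j,\quad R_{j+1}=\Lambda r_j,\quad M=M_j,\quad f_{j+1}=\frac{y^2}\beta f_j,\quad\langle f\rangle=\frac y\beta f_j .
$$
The last relation holds because $qy^2/\beta+1-q=y/\beta$. Put
$$
k_j:=\alpha(1-q)(y-1)\,\eta_j^2M_j^\gamma r_j^{-1-\alpha}\asymp1 .
$$
Using $q/(1-q)=(y-\beta)/(y(y-1))$ and $\delta_{j+1}=g\delta_j$, we obtain
$$
D_j[L_j]=k_j\big(1+O(\iota_j)\big),\qquad D_{j+1}[L_j]=-\frac{k_j}{ag}\big(1+O(\iota_j)\big).\tag{4.1}
$$
On blocks with a single signal we have $\langle f\rangle=f_j$. This gives $-D_1[L_0]\asymp1$ and $D_j[L_j']=O(h_j^2)$. Also $|F_j[L_j']|\asymp h_j$, and $F_j[L_j']$ has the sign of the jumps in $L_j'$.

On $L_n$, passing to the alternative profile multiplies $R_n^{-\alpha}M^\gamma$ by
$$
\exp\big(\tfrac12\gamma p\log(1+\eta)+O(hp)\big).
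$$
Since $\delta_n=\operatorname{sgn}(\gamma)hp$, we get $D_n[L_n]\asymp1/h$ for small $h$.

*Step 4: Rates.* Let $\lambda_j$ be the rate of $L_j$. Fix $\lambda_0>0$ and proceed inductively for $j=1,\dots,n$. For each candidate $\lambda_j\ge0$, choose the sign and the rate of $L_j'$ so that the reference marginal of signal $j$ vanishes. This rate is $O((\lambda_{j-1}+\lambda_j)/h_j)$. The alternative marginal, divided by $\delta_j$, then equals
$$
\lambda_{j-1}D_j[L_{j-1}]+\lambda_jD_j[L_j]+O\big(h_j(\lambda_{j-1}+\lambda_j)\big).
$$
This expression is continuous in $\lambda_j$, because the rate of $L_j'$ vanishes where its sign switches. For small $h$ it is negative at $\lambda_j=0$ and positive for large $\lambda_j$. Let $\lambda_j$ be a zero.

We obtain $\lambda_1\asymp\lambda_0$ and $\lambda_n=O(\lambda_{n-1})$. By (4.1),
$$
k_j\lambda_j=\frac{k_{j-1}\lambda_{j-1}}{ag}\big(1+O(\iota_j)\big),\qquad1<j<n.\tag{4.2}
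$$
The errors are summable, so $\lambda_j=O(\lambda_0(ag)^{-j})$ for all $j$.

Give $L_*$ the rate $C\lambda_n$, with $C$ so large that the marginal of $*$ at position $0$ is negative for both types in both games. The alert announces only upward jumps, so position $1$ is optimal for it. Signal $0$ does not interact with the other signals. We assign it a fixed point of its scalar best response map, the same in both games. By (2.3), the prescribed profiles are the equilibria of the two designs.

The sum of rate over length, taken over all blocks, is
$$
O\Big(\lambda_0h^{-2}\sum_jj^4(ag)^{-j}\Big)=O(\lambda_0h^{-2}).
$$
So we can choose $\lambda_0=\lambda_0(h)$, independently of $n$ and $p$, such that the designs fit and $\lambda_n\le(ag)^{-n}$.

*Step 5: Values.* The diffusion, the default jumps and $L_*$ contribute equally to $V^{\rm ref}$ and $V^{\rm alt}$. The contribution of $L_n$ changes by $O(p\lambda_n)$.

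On every other block, the integrand in (2.1) is $(\langle R^{1-\alpha}\rangle M^\gamma-1)/(1-\alpha)$. By Taylor expansion at the reference profile, it changes by
$$
(1-\theta)\eta M^\gamma\langle R^{-\alpha}\delta\rangle+\theta\eta M^\gamma\big(\langle R^{1-\alpha}f\rangle-\langle R^{1-\alpha}\rangle\langle f\rangle\big)+O(\eta^2\langle\delta^2\rangle).\tag{4.3}
$$
We integrate the three terms over these blocks. The reference marginals of the signals $1,\dots,n$ vanish, so the first terms add up to
$$
-(1-\theta)\delta_n\lambda_nF_n[L_n]=O(p\lambda_n).
$$
The third terms add up to
$$
O\Big(\sum_j\lambda_0(ag)^{-j}\delta_j^2\Big)=O\Big(h\lambda_0|\delta_1|\sum_j|a|^{-j}\Big)=O(h\lambda_0|\delta_1|).
$$
The second term in (4.3) is a covariance across the population, so it vanishes on blocks with a single signal. On $L_j$ with $1\le j<n$, it contributes
$$
\begin{aligned}
V_j&=\theta\lambda_j\eta_jM_j^\gamma\,q(1-q)\,r_j^{-\alpha}(\Lambda^{1-\alpha}-1)(y^2/\beta-1)\,\delta_j\,(1+O(h))\\
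&=c_*\operatorname{sgn}(\eta_j)\,k_j\lambda_j\delta_j\,(1+O(h)).
\end{aligned}
$$
Here $c_*\ne0$ depends only on $\alpha,\theta,\Lambda,y$, because $|\eta_j|/r_j=\Lambda-1$ for both values of $\eta_j$.

By (4.2), $V_{j+1}/V_j=-(1+O(h))/a$. So the $V_j$ either share one sign, or alternate with moduli that decay at a fixed geometric rate. In both cases their sum has the sign of $V_1$ and modulus at least $c\lambda_0|\delta_1|$. Since $p\lambda_n=O(h^{-1}|a|^{-n}\lambda_0|\delta_1|)$, we have
$$
V^{\rm alt}-V^{\rm ref}=\sum_jV_j+O\big(h+h^{-1}|a|^{-n}\big)\lambda_0|\delta_1| .
$$
Now fix a small $h$. For all large $n$, the difference has the sign of $V_1$ and modulus at least $c\,p|g|^{-n}$. Switching $\bar\pi_1$ switches the sign of $\eta_1$, and hence that of $V_1$.

Finally, take the least $n$ with $(ag)^{-n}\le\varepsilon$. The alert has rate $\lambda_n/2<\varepsilon$, and $|g|^{-n}=(ag)^{-n\chi}\ge c\varepsilon^\chi$. Lemma 4.1 completes the proof. ∎

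We can now state the main result.

**Theorem 4.3.** *Let Assumption 2.1 hold, and let $\chi$ be given by (2.4).*

*(i) Assume $(\mathrm B_\Lambda)$ and $(\mathrm D_\Lambda)$. If $|\beta|\Lambda^\alpha\neq1$, then*
$$
c\,p\varepsilon^\chi\le\mathcal L(p,\varepsilon)\le C\,p\varepsilon^\chi\qquad\text{for all }p\in(0,1),\ \varepsilon\in(0,1].
$$
*If $|\beta|\Lambda^\alpha=1$, then $\mathcal L(p,\varepsilon)=p\varepsilon^{1+o(1)}$.*

*(ii) If $(\mathrm D_\Lambda)$ holds for every $\Lambda$, as it does for log-normal jumps, then*
$$
\mathcal L(p,\varepsilon)=p\,\varepsilon^{\frac1{1+\alpha}+o(1)} .
$$
*The $o(1)$ terms refer to $\varepsilon\to0$ and are uniform in $p$. All lower bounds are attained by alerts.*

*Proof.* We first show that $(\mathrm D_\Lambda)$ always implies $\mathcal L(p,\varepsilon)\ge cp\varepsilon$. Take a block on $I_+$ with rate $\lambda=c\varepsilon$ and a block on $I_-$ with rate $C\lambda$. Both send the signal $*$, and the default signal is $0$. In the alternative game, type $\mathtt B$ is alerted on the first block. For suitable constants the designs fit, and the equilibrium positions are $0$ upon $*$ and $1$ upon the alert. By (2.1),
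$$
V^{\rm ref}-V^{\rm alt}=\frac{\lambda}{|I_+|}\int_{I_+}\frac{(1+\eta)^{\gamma p}-1}{\alpha-1}\,d\eta\ge cp\varepsilon ,
$$
and Lemma 4.1 applies.

For $|\beta|\Lambda^\alpha\ne1$, this bound and Propositions 3.4(i) and 4.2 give (i). At the threshold, apply Proposition 3.4(i) with $\Lambda'\downarrow\Lambda$, for which $\chi\to1$. For (ii), combine Proposition 3.4(ii) with Proposition 4.2 for $\Lambda\to\infty$, for which $\chi\to1/(1+\alpha)$. ∎

### 4.3 Unequal Risk Aversions

We now drop Assumption 2.1 and let the two types start from different kernels. The next statement covers all equilibria, so it needs no uniqueness result.

**Theorem 4.4.** *Assume $(\mathrm D_\Lambda)$ for every $\Lambda$. Let $1<\alpha^{\mathtt A}<\alpha^{\mathtt B}$, $\theta^{\mathtt A},\theta^{\mathtt B}\in(0,1]$ and $p\in(0,1)$. There is $c>0$ with the following property. For every $\varepsilon>0$, there are kernels $P^{\mathtt A},P^{\mathtt B}$ and an alert for type $\mathtt B$ of rate at most $\varepsilon$ such that the value of type $\mathtt A$ in every equilibrium with the alert is at least $c$ below its value in every equilibrium without it.*

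*Proof.* Let $\Delta:=\alpha^{\mathtt B}-\alpha^{\mathtt A}$. Fix $0<q<\min\{p,1-p\}$ with $q\gamma^{\mathtt B}\le\Delta/4$, and put $s^{\mathtt t}:=\alpha^{\mathtt t}-1-2q\gamma^{\mathtt t}$. Then
$$
s^{\mathtt B}\ge\Delta/2,\qquad s^{\mathtt B}-s^{\mathtt A}\ge\Delta/2+2q\gamma^{\mathtt A}.\tag{4.4}
$$
We will choose small constants $c_1,\tau,c_2\in(0,1/4)$, in this order, and then a large $U\ge1/\tau$. None of them depends on the odd integer $n\ge3$. Constants in $\asymp$ depend only on $q$ and the preferences.

*Step 1: Blocks.* The odd signals among $1,\dots,n$ belong to type $\mathtt B$ and the even ones to type $\mathtt A$. A block *carries* $j$ if the type $\mathtt t$ that owns $j$ receives it with probability $q/p^{\mathtt t}$. Investors who receive no numbered signal on a block receive $*$.

- For $1\le j\le n$, the block $L_j$ has rate $\lambda_j$. It carries $j$ and, if $j<n$, also $j+1$. It has $\eta\in[U,2U]$ for odd $j$, and $1+\eta\in[\tau,2\tau]$ for even $j$.
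- For $2\le j\le n$, the block $L_j'$ has rate $c_1v_j$ and carries $j$. It has $\eta\in[1/4,1/2]$ for odd $j$, and $\eta\in[-1/2,-1/4]$ for even $j$.
- The block $L_*$ carries no numbered signal and has $\eta\in[-1/2,-1/4]$.

For $j\ge2$, the rates are related by
$$
\begin{aligned}
v_j&=\lambda_{j-1}U^{-s^{\mathtt A}},&\lambda_j&=c_2v_j&&(j\text{ even}),\\
v_j&=\lambda_{j-1},&\lambda_j&=c_2v_jU^{s^{\mathtt B}}&&(j\text{ odd}).
\end{aligned}
$$
The rate of $L_*$ is a large multiple, independent of $n$, of the sum of all other rates. It makes the marginal of $*$ negative for both types at every profile. So the position upon $*$ is $0$.

Signal $1$ is the alert. It announces only upward jumps, so $\pi_1=1$ when it is present. Otherwise it is replaced by $*$, and we write $\pi_1=0$.

The default signal is a separate nonzero signal that reveals the sign of the jump. It forces the position $1$ or $0$. Signal $0$ then concerns only the diffusion. Its equilibrium positions are unique, because its best response is Lipschitz in $m(o)$ with constant $\beta^{\mathtt t}<1$. These parts, and $L_*$, contribute equally to all the values being compared.

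*Step 2: Contagion.* Fix an equilibrium of either design, and a signal $j\ge2$ of type $\mathtt t$. Its marginal is a positive multiple of $\Psi_j(\pi_j)$. Here $v_j\Psi_j(x)$ is the sum, over $L_{j-1}$, $L_j'$ and $L_j$, of the rate times the average of
$$
\eta\,(1+x\eta)^{q\gamma^{\mathtt t}-\alpha^{\mathtt t}}(R')^{q\gamma^{\mathtt t}} .
$$
In this expression, $R'$ is the equilibrium return of the other signal carried by the block, or $1$ if there is none. The function $\Psi_j$ is decreasing. Hence $\Psi_j(x)>0$ implies $\pi_j\ge x$, and $\Psi_j(x)<0$ implies $\pi_j\le x$.

The three blocks contribute to $\Psi_j(x)$ as follows:

| Case | $L_{j-1}$ | $L_j'$ | $L_j$ |
|---|---|---|---|
| $j$ even, $x\in\{1/2,1\}$ | $\asymp(\pi_{j-1}+1/U)^{q\gamma^{\mathtt A}}$ | $\asymp-c_1$ | $O_\tau(c_2)$ |
| $j$ odd, $x\in\{\tau,1/2\}$ | $\asymp-(1-\pi_{j-1}+\tau)^{q\gamma^{\mathtt B}}$ | $\asymp c_1$ | $O_\tau(c_2)$ |

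Choose $c_1$, then $\tau$, then $c_2$ small. For all $U\ge1/\tau$ we then obtain
$$
\begin{aligned}
j\text{ even}:&\quad\pi_{j-1}\ge\tfrac12\ \Rightarrow\ \pi_j=1,&&\pi_{j-1}\le\tau\ \Rightarrow\ \pi_j\le\tfrac12,\\
j\text{ odd}:&\quad\pi_{j-1}=1\ \Rightarrow\ \pi_j\ge\tfrac12,&&\pi_{j-1}\le\tfrac12\ \Rightarrow\ \pi_j\le\tau .
\end{aligned}
$$
By induction, $\pi_n\ge1/2$ with the alert and $\pi_n\le\tau$ without it.

*Step 3: Values.* On $L_n$, type $\mathtt A$ holds no stock and $M=(1+\pi_n\eta)^q$. By (2.1), the alert lowers the contribution of $L_n$ to its value by at least
$$
\lambda_n\,\frac{(3/2)^{q\gamma^{\mathtt A}}-1}{\alpha^{\mathtt A}-1}.\tag{4.5}
$$
For large $U$ we have $\lambda_{j+2}/\lambda_j=c_2^2U^{s^{\mathtt B}-s^{\mathtt A}}\ge2$. So, at any profile, the blocks $L_j$ with odd $j<n$ contribute $O(\lambda_{n-2}U^{2q\gamma^{\mathtt A}})$ in total. The blocks $L_j$ with even $j$ and the blocks $L_j'$ contribute $O_\tau(c_2^{-1}\lambda_{n-1})$. By (4.4), both amounts are $O_\tau(c_2^{-2}U^{-\Delta/2}\lambda_n)$. For large $U$, the total loss is therefore at least half of (4.5).

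The total rate of all blocks is at most a multiple of $\lambda_n$ that does not depend on $n$. So we can fix $\lambda_n>0$, independently of $n$, such that the designs fit. The alert has rate at most $\lambda_1\le2^{-(n-1)/2}\lambda_n$. Take $n$ large and apply Lemma 4.1. ∎

## 5 Case Studies and Economic Discussion

**How large must jumps be for rare signals to matter?** The experiments in [BS25] include $\theta=1$ with $\alpha=2$ and with $\alpha=4$. For these preferences, (2.4) gives the following exponents $\chi$, rounded to two decimals.

| | Threshold for $\Lambda$ | $\Lambda=1.2$ | $\Lambda=1.5$ | $\Lambda=2$ | $\Lambda\to\infty$ |
|---|---|---|---|---|---|
| $\alpha=2$ | $\sqrt2\approx1.414$ | $1$ | $0.99$ | $0.91$ | $1/3$ |
| $\alpha=4$ | $(4/3)^{1/4}\approx1.075$ | $0.92$ | $0.70$ | $0.52$ | $1/5$ |

**Are few informed peers the same as few signals?** Under common preferences, the answer is yes below the threshold: the worst-case loss is determined, up to constants, by the total flow $p\varepsilon$ of altered signals. Above the threshold it has order $(p\varepsilon)\,\varepsilon^{\chi-1}$. A given flow is then most dangerous when it reaches many investors on few occasions.

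**Who gains from an alert?** Possibly nobody. Under $(\mathrm B_\Lambda)$, formula (2.1) shows that the values of the two types in the alternative game differ by $O(\varepsilon)$. For fixed $p$ and small $\varepsilon$, the first example of Proposition 4.2 therefore costs both types an amount of order $p\varepsilon^\chi$. In the second example, both types gain that much. So the finding that better-informed peers are harmful does not extend to general signals either.

**What remains open?** Our lower bounds are worst-case statements. The reference signals depend on $p$ and $\varepsilon$ and are not Gaussian, so the examples do not contradict the computations in [BS25]. They show that a linear bound in the frequency needs either small jumps or restrictions on the signals. We do not know whether monotone likelihood ratios are such a restriction. We have also not determined the exact order at $|\beta|\Lambda^\alpha=1$, or treated $|\beta|\ge1$ or games with finitely many investors.

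## References

[BH24] D. Becherer and S. Hesse. Common noise by random measures: Constructing mean-field equilibria for competitive investment and hedging. arXiv:2408.01175, 2024.

[BK22] P. Bank and L. Körber. Merton's optimal investment problem with jump signals. *SIAM J. Financial Math.* 13, 2022.

[BS25] P. Bank and G. Sedrakjan. How much should we care about what others know? Jump signals in optimal investment under relative performance concerns. arXiv:2503.16039, 2025.

[BWY21] L. Bo, S. Wang and X. Yu. Mean field game of optimal relative investment with jump risk. arXiv:2108.00799, 2021.

[JLWZ26] Y. Jiang, F. Li, Y. Wei and Z. Zheng. Mean field and N-agent games for optimal relative consumption-investment with jump risk and common noise. arXiv:2607.20845, 2026.

[KM97] A. Kajii and S. Morris. The robustness of equilibria to incomplete information. *Econometrica* 65, 1997.

[LZ19] D. Lacker and T. Zariphopoulou. Mean field and n-agent games for optimal investment under relative performance criteria. *Math. Finance* 29, 2019.

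[MRS95] S. Morris, R. Rob and H. S. Shin. p-Dominance and belief potential. *Econometrica* 63, 1995.

[MU24] M. Miyashita and T. Ui. On the Pettis integral approach to large population games. arXiv:2403.17605, 2024.

[Rub89] A. Rubinstein. The electronic mail game: Strategic behavior under "almost common knowledge". *Amer. Econ. Rev.* 79, 1989.

[SX25] Z. Su and H. Xu. Existence and uniqueness theorem of continuous and monotone Bayesian Nash equilibrium and stability analysis. arXiv:2511.15457, 2025.

[SZ26] P. Souganidis and T. Zariphopoulou. On the optimal portfolio problem with partial information and related mean field games with relative performance criteria. arXiv:2605.14519, 2026.

[Ui16] T. Ui. Bayesian Nash equilibrium and variational inequalities. *J. Math. Econom.* 63, 2016.

[WY07] J. Weinstein and M. Yildiz. Impact of higher-order uncertainty. *Games Econom. Behav.* 60, 2007.
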